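# An accelerated projection method and a deterministic complexity gap between constrained and unconstrained smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function that is given only on a closed convex subset $C$ of a real Hilbert space and has an $L$-Lipschitzian gradient there. Let $R$ bound the initial distance to a minimizer. Without constraints, the least worst-case error after $N$ gradient evaluations is asymptotic to $LR^2/N^2$. We show that this cannot be achieved under constraints, even if projections are free. On one explicit subset of $\ell^2$, every deterministic method that queries $N$ feasible points has worst-case error at least $1.17LR^2/N^2$ for large $N$. We also give a projection method with error at most $1.32LR^2/(N(N-1))$ for every $C$ and $N\ge3$. A variant attains the asymptotically optimal constant $1$ when the function is convex and $L$-smooth on the whole space. For strongly convex functions with condition number at least $712$, constraints make the best deterministic linear rate strictly worse. The exact constant between $1.17$ and $1.32$ is left open.

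**MSC:** 90C25; 90C60; 47H05

**Keywords:** constrained convex minimization problem; projection method; inverse strongly monotone operator; acceleration; oracle complexity

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$. Naraghirad [1] gave strongly convergent schemes for the problem

$$\text{minimize}\{f(x):x\in C\},\tag{1.1}$$

where $f:C\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitzian. In that formulation the objective exists only on $C$, and the gradient is evaluated only at feasible points. We ask how fast any such scheme can be.

The optimal order has long been known. Nemirovsky and Yudin [2] proved a lower bound of order $LR^2/N^2$, and Nesterov [3] attained this order in 1983. The variant of Auslender and Teboulle [4] stays in $C$ and has error at most $2LR^2/(N+1)^2$; see [5]. To our knowledge, $2$ is the best leading constant previously available for (1.1).

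For $C=H$, the exact answer is known. Following Drori and Teboulle [6], Kim and Fessler [7] obtained the leading constant $1$, and Drori [8] showed that their method is optimal. Jang, Das Gupta and Ryu [9] obtained the same leading constant for composite problems, which include constrained ones. Their method needs $f$ on the whole space. In the strongly convex unconstrained case with condition number $Q$, the optimal linear rate is $1-Q^{-1/2}$ [10, 11].

These sharp upper bounds rest on the inequality

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\tag{1.2}$$

or its strongly convex form. In 2018, Drori [12] showed that (1.2) can fail for functions given only on a convex subset. He asked for a tight complexity bound for the constrained class, and whether it differs significantly from the unconstrained bound.

We prove that the two complexities differ in their leading terms. For deterministic methods, the constrained constant lies between $1.17$ and $1.32$, so it is neither the unconstrained constant $1$ nor the classical constant $2$ (Theorems 3.1 and 4.1). Feasibility of the queries does not by itself cause the loss: if $f$ is convex and $L$-smooth on $H$, a feasible method attains the constant $1$. For strongly convex functions with $Q\ge712$, the ratio of the constrained to the unconstrained worst-case error grows exponentially in $N$ (Theorem 5.2).

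## 2 Preliminaries

Throughout, $C$ is a nonempty, closed and convex subset of $H$. We write $N_C$ for its normal cone and $P_C$ for the metric projection, which is characterized by

$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall y\in C.\tag{2.1}$$

**Definition 2.1** A function $f:C\to\mathbb R$ belongs to $\mathcal F_L(C)$ if there is an $L$-Lipschitzian mapping $\nabla f:C\to\overline{\operatorname{span}}(C-C)$ such that

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle,\quad\forall x,y\in C.$$

The restriction on the range is harmless, since a component orthogonal to $C-C$ affects neither this inequality nor $P_C$. The substitution $f\mapsto L^{-1}R^{-2}f(R\,\cdot)$ lets us normalize $L$ and the unit of length.

**Lemma 2.1** [13] *The gradient of a convex Gâteaux differentiable function on an open convex subset of a Hilbert space is $L$-Lipschitzian if and only if it is $\frac1L$-inverse strongly monotone.*

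**Lemma 2.2** *Let $f\in\mathcal F_1(C)$ and $T=P_C(I-\nabla f)$. For all $x,y\in C$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle,\tag{2.2}$$

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{2.3}$$

$$f(Tx)-f(y)\le\tfrac12\|x-y\|^2-\tfrac12\|Tx-y\|^2.\tag{2.4}$$

*Proof* Take a polytope in $C$ containing $x$ and $y$, with direction space $V$. Lemma 2.1 on its relative interior and continuity give (2.2) with $\|P_V(\nabla f(x)-\nabla f(y))\|^2$ on the left. Enlarging the polytope gives (2.2). Integration along $[x,y]$ gives (2.3). Finally, (2.4) follows from (2.3), convexity and (2.1). □

**Definition 2.2** An *$N$-step method on $C$* is a deterministic rule that successively chooses $N$ points of $C$, receives $f$ and $\nabla f$ at each of them, and returns a point $\hat x\in C$. It knows $C$ completely and may perform arbitrary computations. Put

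$$\mathcal R_N=\sup_{H,\,C,\,x_0\in C}\ \inf_{\text{methods}}\ \sup_f\Big(f(\hat x)-\min_Cf\Big),$$

where $f\in\mathcal F_1(C)$ has a minimizer within distance $1$ of $x_0$. Define $\mathcal R_N^{\rm ext}$ in the same way, admitting only restrictions to $C$ of members of $\mathcal F_1(H)$.

**Theorem 2.1** [8] *For $C=H=\mathbb R^d$ with $d$ sufficiently large in terms of $N$, the inner minimax value in Definition 2.2 is $(1+o(1))/N^2$.*

## 3 An accelerated projection method

We first prove a substitute for (1.2) that uses only a parallelogram in $C$. The idea of subdividing a segment to obtain such inequalities appears in [12].

**Lemma 3.1** *Let $f\in\mathcal F_1(C)$, $\lambda>0$ and $\kappa=1/\ln(1+1/\lambda)$. Suppose that $x,y,x+h,y-h\in C$, and put $\Delta=\nabla f(y)-\nabla f(x)$. Then*

$$f(x)-f(y)+\langle\nabla f(y)+\lambda\Delta,y-x\rangle\ge\kappa\|\Delta\|^2+(\lambda+\tfrac12-\kappa)\big(2\langle\Delta,h\rangle-\|h\|^2\big).\tag{3.1}$$

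*Proof* Subtracting an affine function, we may assume that $f(x)=0$ and $\nabla f(x)=0$. Put $v=y-h-x$, $c=\langle\Delta-h,h\rangle$ and

$$\Psi(t,s)=f(x+tv+sh)-\tfrac12s^2\|h\|^2-cts,\quad(t,s)\in[0,1]^2.$$

This function is convex in $t$ and concave in $s$. Let $s(t)$ maximize $\Psi(t,\cdot)$. Since $\partial_s\Psi$ vanishes at $(0,0)$ and $(1,1)$, we can take $s(0)=0$ and $s(1)=1$. Set

$$g(t)=\nabla f(x+tv+s(t)h),\quad r(t)=g(t)-s(t)h,\quad\omega(t)=\langle g(t),v\rangle-cs(t).$$

Then $\omega(t)$ is a subgradient of the convex function $\phi(t)=\Psi(t,s(t))$, and $\omega(0)=\phi(0)=0$.

Take two parameters $t,t'$, and mark values at $t'$ by a prime. Adding the optimality conditions for $s$ and $s'$ gives

$$(s'-s)\langle r'-r,h\rangle\ge c(s'-s)(t'-t).$$

By (2.2),

$$(t'-t)\langle g'-g,v\rangle\ge\langle g'-g,r'-r\rangle=\|r'-r\|^2+(s'-s)\langle r'-r,h\rangle.$$

Hence $\|r'-r\|^2\le(t'-t)(\omega'-\omega)$. For $t_i=i/n$, the triangle and Cauchy–Schwarz inequalities now give

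$$\|\Delta-h\|^2\le\Big(\sum_{i=1}^n\frac{1/n}{\lambda+t_i}\Big)\sum_{i=1}^n(\lambda+t_i)\big(\omega(t_i)-\omega(t_{i-1})\big).$$

Sum by parts and let $n\to\infty$. We obtain

$$\begin{aligned}\kappa\|\Delta-h\|^2&\le(1+\lambda)\omega(1)-\phi(1)\\&=(1+\lambda)\langle\Delta,y-x\rangle-f(y)-(\lambda+\tfrac12)\big(2\langle\Delta,h\rangle-\|h\|^2\big),\end{aligned}$$

which is (3.1). □

Given $\lambda$ and $\kappa$, define

$$c=\frac{\frac12+\kappa}{(1+\lambda)^2},\qquad\beta=\frac{1+2\lambda+2\kappa\lambda}{(1+\lambda)^2},\qquad\tau_n=\frac2{n+2},$$

$$W_n=\frac c2n(n+1),\qquad A_n=\frac{W_n}{1+\lambda\tau_n},\qquad a_n=A_n-A_{n-1}.$$

For $x_0\in C$, put $y_2=z_2=T^2x_0$, where $T=P_C(I-L^{-1}\nabla f)$. For $n\ge2$, let

$$\begin{cases}z_{n+1}=P_C\big(z_n-a_nL^{-1}\nabla f(y_n)\big),\qquad u_n=(z_n-z_{n+1})/a_n,\\ x_{n+1}=y_n-u_n,\\ y_{n+1}=(1-\tau_n)(y_n-\beta u_n)+\tau_nz_{n+1}.\end{cases}\tag{3.2}$$

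Computing $x_N$ takes $N$ gradients and $N$ projections.

**Theorem 3.1** *Let $f\in\mathcal F_L(C)$ have a minimizer $x^*$, and let $N\ge3$. In both cases below, all $x_n,y_n,z_n$ lie in $C$.*

(a) *If $\lambda=1/10$ and $\kappa=1/\ln11$, then*
$$f(x_N)-f(x^*)\le\frac{1.32\,L\|x_0-x^*\|^2}{N(N-1)}.$$

(b) *If $f$ is the restriction of a member of $\mathcal F_L(H)$, $\lambda=0$ and $\kappa=1/2$, then*
$$f(x_N)-f(x^*)\le\frac{L\|x_0-x^*\|^2}{N(N-1)}.$$

*Proof* Assume $L=1$. Inequality (3.1) holds in both cases, because in case (b) it is the standard inequality (1.2). In case (a), $1/c=1.319\ldots$, $\beta=1.060\ldots$ and $a_2=1.45\ldots$. In case (b), $c=\beta=1$ and $a_2=2$.

Step I. We record the properties of the parameters. Put $b_n=W_n-A_n=\lambda\tau_nA_n$. Since $W_n=(1-\tau_n)W_{n+1}$,

$$a_{n+1}+b_{n+1}=W_{n+1}-A_n=(1+\lambda)A_n\frac{\tau_n}{1-\tau_n}.\tag{3.3}$$

With $l=n+1+2\lambda$, we have $A_{n-1}=W_n(n-1)/l$ and $a_n+b_n=2(1+\lambda)W_n/l$. As $2\kappa\le1$,

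$$(a_n+b_n)^2=(1+2\kappa)W_n\frac{n(n+1)}{l^2}\le(1+2\kappa)W_n\frac nl\le W_n+2\kappa A_{n-1}.\tag{3.4}$$

Put $m=\kappa+(\lambda+\frac12-\kappa)/(1+\lambda)^2$, which equals $\beta-\frac12+\lambda^2c$. We have $\tau_n^2A_n\ge2c(1-\tau_n)^2\ge2c(1-2\tau_n)$ and $4\lambda c\le1$. Hence $2\lambda^2cA_n\le b_n+b_n^2$. Since $\beta\ge1$, it follows that

$$mA_n\le(\beta-\tfrac12)W_n+\tfrac12b_n^2.\tag{3.5}$$

Finally, $A_n$ is the product of the nonnegative, increasing and convex functions $c(n+2)/2$ and $n(n+1)/(n+2+2\lambda)$. Thus $A_n$ is convex in $n$, and $\beta\le a_2\le a_3\le\cdots$.

Step II. We show that the iterates are feasible. Put $\theta_n=\beta/a_n\le1$, and suppose that $y_n\in\theta_nz_n+(1-\theta_n)C$. This holds for $n=2$. The convex set $\theta_nz_{n+1}+(1-\theta_n)C$ contains $y_n-\beta u_n$ and $z_{n+1}$, and so it contains $y_{n+1}$. Since $\theta_{n+1}\le\theta_n$, the induction continues. We have also shown that

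$$y_n-\beta u_n\in C,\qquad y_{n+1}+\beta u_n\in C.\tag{3.6}$$

In particular, $x_{n+1}\in C$.

Step III. We bound the error by a potential. Write

$$g_n=\nabla f(y_n),\quad F_n=f(y_n)-f(x^*),\quad e_n=\langle g_n,y_n-z_{n+1}\rangle,$$

$$\gamma_n=\langle g_n,u_n\rangle,\quad\Gamma_n=\gamma_n-\tfrac12\|u_n\|^2.$$

By (2.1), $\langle g_n-u_n,x-z_{n+1}\rangle\ge0$ for all $x\in C$. Taking $x=z_n$, $z_{n+2}$ and $x^*$, and using convexity in the last case, we get

$$\gamma_n\ge\|u_n\|^2,\qquad\langle g_n,u_{n+1}\rangle\le\langle u_n,u_{n+1}\rangle,\qquad e_n\ge F_n-\langle u_n,z_{n+1}-x^*\rangle.\tag{3.7}$$

By (2.3), $0\le f(x_{n+1})-f(x^*)\le F_n-\Gamma_n$. Define

$$\begin{aligned}E_n&=A_{n-1}(F_n+2\kappa\Gamma_n)+(a_n+b_n)\langle g_n,y_n-z_n\rangle+\tfrac12\|z_n-x^*\|^2,\\ E_n'&=A_nF_n+b_ne_n-W_n\Gamma_n+\tfrac12b_n^2\|u_n\|^2+\tfrac12\|z_{n+1}-x^*\|^2.\end{aligned}$$

Substitute $z_n=z_{n+1}+a_nu_n$ in $E_n$, estimate $a_ne_n$ by (3.7), and use (3.4) and $\Gamma_n\ge0$. This gives

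$$\begin{aligned}E_n-E_n'&\ge(a_n+b_n)^2\Gamma_n-a_n(a_n+b_n)\gamma_n+\tfrac12(a_n^2-b_n^2)\|u_n\|^2\\&=b_n(a_n+b_n)(\gamma_n-\|u_n\|^2)\ge0.\end{aligned}$$

Estimating $b_ne_n$ by (3.7), we also obtain

$$E_n'\ge W_n(F_n-\Gamma_n)+\tfrac12\|z_{n+1}-x^*-b_nu_n\|^2\ge W_n\big(f(x_{n+1})-f(x^*)\big).\tag{3.8}$$

Step IV. We prove that $E_{n+1}\le E_n'$. By (3.6), we may apply (3.1) with $x=y_n$, $y=y_{n+1}$ and $h=-u_n/(1+\lambda)$. By (3.7), $\Delta=g_{n+1}-g_n$ satisfies

$$\|\Delta\|^2\ge2\langle\Delta,u_{n+1}-u_n\rangle-\|u_{n+1}-u_n\|^2\ge2\Gamma_{n+1}-2\langle\Delta,u_n\rangle-\|u_n\|^2.$$

So the right side of (3.1) is at least $2\kappa\Gamma_{n+1}-(1+\lambda)\beta\langle\Delta,u_n\rangle-m\|u_n\|^2$. With $d=y_{n+1}-y_n+\beta u_n$, we arrive at

$$F_{n+1}+2\kappa\Gamma_{n+1}-(1+\lambda)\langle g_{n+1},d\rangle\le F_n-\lambda\langle g_n,d\rangle-\beta\gamma_n+m\|u_n\|^2.$$

By (3.2),

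$$d=\frac{\tau_n}{1-\tau_n}(z_{n+1}-y_{n+1})=\tau_n(z_{n+1}-y_n+\beta u_n).$$

Use the first expression on the left and the second on the right, and multiply by $A_n$. By (3.3),

$$E_{n+1}\le A_nF_n+b_ne_n-\beta W_n\gamma_n+mA_n\|u_n\|^2+\tfrac12\|z_{n+1}-x^*\|^2.$$

The right side is at most $E_n'$, by (3.5), $\beta\ge1$ and $\gamma_n\ge\|u_n\|^2$.

Step V. Since $y_2=z_2$, $\Gamma_2\le F_2$ and $A_1\le1$, inequality (2.4) gives

$$E_2\le2F_2+\tfrac12\|y_2-x^*\|^2\le\tfrac12\|x_0-x^*\|^2.$$

Now apply (3.8) with $n=N-1$. □

**Remark 3.1** Scheme (3.2) combines the feasible updates of [4] with enlarged steps of the kind used in [7]. The parameter $\lambda$ and Lemma 3.1 make such steps admissible when (1.2) fails.

## 4 Lower bounds for constrained convex minimization

Let $\mathbb T$ be the set of nonempty finite words of positive integers, and let $\alpha k$ denote the word $\alpha$ followed by $k$. Consider the closed convex cone

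$$K=\{x\in\ell^2(\mathbb T):x_\alpha\ge x_{\alpha k}\ge0\text{ for all }\alpha\in\mathbb T,\ k\in\mathbb N\}.$$

The set $K-K$ is dense in $\ell^2(\mathbb T)$.

As in [2], the hard function will reveal one new coordinate per query. As in [8, 11], it is a maximum of affine functions with a quadratic correction. The new feature is that the maximum is taken over a nonconvex set, chosen in response to the queries. The order relations defining $K$ will make the function smooth on $K$.

We begin with a planar building block. Put

$$w=0.8546,\quad\sigma=0.751,\quad\eta_0=10^{-5},\quad\Pi(t)=\frac\sigma2\max\{t^2-\tfrac14,0\},$$

$$\psi(s)=-\frac{\ln(1-31s/32)}{\ln32},\qquad\delta_1(s)=\frac{s-\psi(s)}2,\quad0\le s\le1.$$

The function $\delta_1$ is concave, vanishes at $0$ and $1$, and satisfies $-4<\delta_1'\le\frac12$. Denote its maximum point by $2\rho$. Then $0\le\delta_1\le\rho<\frac12$. Direct integration gives

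$$I_0=\int_0^1\psi'^2\,ds=\frac{961}{32\ln^232}=2.5002\ldots,\qquad I_1=\int_0^1(1-s)\psi'^2\,ds=\frac1{\ln32}-\frac{I_0}{31}=0.2078\ldots.$$

Therefore

$$2\int_0^1\delta_1'^2\,ds=\frac{I_0-1}2<0.7502,\qquad2\int_0^1(1-s)(\delta_1'^2-\delta_1')\,ds=\frac{I_1}2-\frac14<-0.146.\tag{4.1}$$

Fix $t\in[0,1]$ and put $\bar t=\max\{t,\frac12\}$. On $[0,\bar t]$, let $\delta(s)=t\delta_1(s/t)$ if $t>\frac12$, and let $\delta=0$ otherwise. Extend $\delta$ to $[0,1]$ by its tangent line at $\bar t$. Let $e=(1,1)$, let $\Sigma$ be the triangle with vertices $0$, $(\bar t,0)$, $e$, and put

$$D=\{v\in\Sigma:v_2\ge\delta(v_1)\}.$$

For $0\le s\le\bar t$, define

$$z(s)=(s,\delta(s)),\qquad n(s)=(\delta'(s),-1),\qquad m(s)=(1-\delta(s),s-1).$$

We call $z([0,\bar t])$ the *arc*. Along any segment from the base of $\Sigma$ to $e$, the quantity $v_2-\delta(v_1)$ increases strictly. Hence $D$ is the union of the segments $[z(s),e]$. Moreover, $n\perp z'$ and $m\perp e-z$, and since $\delta(s)\le s/2$,

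$$k(s):=\langle n,z-e\rangle=\langle m,z'\rangle=1-\delta-(1-s)\delta'\ge\tfrac12.$$

Next put

$$a(s)=\Big(\int_0^s(2\delta'^2-\delta')\,dr,\ s-2\delta(s)\Big),$$

$$b(s)=\int_0^s\langle a,z'\rangle\,dr=\delta(s)(s-\delta(s))+2\int_0^s(s-r)(\delta'^2-\delta')\,dr.$$

By (4.1), $0\le a_1(\bar t)\le0.7502\,\bar t$ and

$$b(\bar t)+\sigma\bar t(1-\bar t)+\bar t\le w-\eta_0.\tag{4.2}$$

Indeed, for $t>\frac12$ the left side is at most $1.751t-0.897t^2<0.85452$, and otherwise it equals $\frac12+\frac\sigma4$.

Since $a'=-(1-2\delta')n$, the function $b+\langle a,e-z\rangle$ has derivative $(1-2\delta')k\ge0$. By (4.2) it does not exceed $w$, so

$$M(s):=\frac{w-b(s)-\langle a(s),e-z(s)\rangle}{k(s)}\ge0.$$

Set $\zeta=a-Mn$, and define a convex function on $\mathbb R^2$ by

$$\varphi(v)=w+\max_{0\le s\le\bar t}\langle\zeta(s),v-e\rangle.$$

Finally, for $v\in D$ put

$$G(v)=\begin{cases}\partial\varphi(v)+N_\Sigma(v)+[0,M(s)]\,n(s),&v=z(s),\\ \partial\varphi(v)+N_\Sigma(v),&v\text{ not on the arc}.\end{cases}$$

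We call $(D,\varphi,G)$ the *link with parameter $t$*.

**Lemma 4.1** *Every link has the following properties.*

(a) *$G$ is monotone on $D$.*

(b) *If $v=z(s)$, $\xi\in\partial\varphi(v)+N_\Sigma(v)+[0,\infty)\,n(s)$ and $\xi_2\ge v_1-2v_2$, then $\xi\in G(v)$.*

(c) *If $v\in D$, $v_1\le\rho$ and $\xi\in G(v)$, then $\xi_1\le0$.*

(d) *$\varphi(0)=0$, $\varphi(e)=w$, and $\varphi(v)\ge wv_2-(v_1-v_2)$ on $\Sigma$. For $r\ge0$, we have $(-r,r)\in G(0)$ and $(-1,w+1+r)\in G(e)$.*

(e) *$(t,0)\in D$, and $(\pi,t+r)\in G(t,0)$ for all $\pi\in\partial\Pi(t)$ and $0\le r\le\eta_0$.*

*Proof* By construction, $\langle\zeta,e-z\rangle=w-b$. Differentiating gives $\langle\zeta',e-z\rangle=0$. Also $\langle\zeta',z'\rangle=-M\delta''\ge0$. Thus $\zeta'$ is a nonnegative multiple of $m$.

The function $(1-s)/(1-\delta(s))$ decreases strictly, so $\langle m(r),z(s)-e\rangle$ has the sign of $s-r$. Consequently $r\mapsto\langle\zeta(r),z(s)-e\rangle$ is maximal at $r=s$, and $\zeta$ is constant on its set of maximizers. We conclude that

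$$\varphi(z(s))=b(s),\qquad\partial\varphi(v)=\{\zeta(s)\}\quad\text{for }v\in[z(s),e).\tag{4.3}$$

(a) Let $\xi\in G(v)$ and $\tilde\xi\in G(\tilde v)$. Vectors from $N_\Sigma$ contribute nonnegatively to $\langle\xi-\tilde\xi,v-\tilde v\rangle$ and may be omitted. If neither point is on the arc, convexity of $\varphi$ suffices.

So let $v=z(s)$ and $\xi=\zeta(s)+\mu n(s)$. For $\tilde v=e$, the claim follows from convexity and $k(s)>0$. Otherwise $\tilde v\in[z(\tilde s),e)$ and $\tilde\xi=\zeta(\tilde s)+\tilde\mu n(\tilde s)$, with $\tilde\mu=0$ unless $\tilde v=z(\tilde s)$. The inner product is affine in $\tilde v$ and $\zeta(\tilde s)\in\partial\varphi(e)$, so it remains to treat $\tilde v=z(\tilde s)$.

Concavity of $\delta$ gives $\langle n(s),z(s)-z(\tilde s)\rangle\le0$, and likewise with $s,\tilde s$ interchanged. The inner product is therefore smallest when $\mu=M(s)$ and $\tilde\mu=M(\tilde s)$. It then equals

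$$\langle a(s)-a(\tilde s),z(s)-z(\tilde s)\rangle=2(s-\tilde s)\int_{\tilde s}^s\delta'^2\,dr-2\big(\delta(s)-\delta(\tilde s)\big)^2\ge0.$$

(b) Write $\xi=a(s)+y+\mu n(s)$ with $y\in N_\Sigma(v)$ and $\mu\ge-M(s)$. Only the case $\mu>0$ needs proof. Then the hypothesis gives $y_2\ge\mu>0$. The outer normals of the sides of $\Sigma$ are $(-1,1)$, $(0,-1)$ and $(1,\bar t-1)$. Hence $v$ lies on the diagonal, which forces $s=0$. Now $a(0)=0$, $\xi_1+\xi_2\le0$ and $\xi_2\ge0$. Thus $\xi\in a(0)+N_\Sigma(0)\subset G(0)$.

(c) Here $v\in[z(s),e)$ with $s\le\rho$, and $0\le\delta'\le\frac12$ on $[0,\rho]$. Since $v_1<\bar t$, every vector in $N_\Sigma(v)$ has nonpositive first coordinate. By (4.3), $\xi_1\le a_1(s)\le0$.

(d) The two values follow from (4.3) and the definition of $\varphi$. Since $\delta'^2-\delta'\ge-\frac14$,

$$b(s)\ge-(s/2-\delta)^2\ge-(s-2\delta)\ge w\delta-(s-\delta).$$

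This proves the inequality on the arc. Both sides equal $w$ at $e$ and are affine along rays from $e$, so it holds on $\Sigma$. In particular, $(-1,w+1)\in G(e)$. The inclusions now follow from $0=a(0)\in G(0)$, $(-1,1)\in N_\Sigma(0)$ and $(0,1)\in N_\Sigma(e)$.

(e) We have $(t,0)=z(t)$. If $t<\frac12$, then $\pi=0$, $\zeta=(0,w)$ and $M(t)=w-t$, which gives the claim.

If $t\ge\frac12$, then $m(t)\in N_\Sigma(t,0)$. Write $(\pi,t+r)=a(t)+c_1m(t)-c_2n(t)$. Then

$$\begin{aligned}c_1k(t)&=\pi-a_1(t)+r\delta'(t),\\ c_2k(t)&=(\pi-a_1(t))(1-t)+r,\\ (M(t)-c_2)k(t)&=w-b(t)-\pi(1-t)-t-r.\end{aligned}$$

For $t>\frac12$ we have $\pi-a_1(t)\ge0.0004$ and $\delta'(t)>-4$. For $t=\frac12$ we have $\pi\ge0=a_1(t)=\delta'(t)$. So $c_1,c_2\ge0$. Since $\pi\le\sigma t$, (4.2) gives $c_2\le M(t)$. □

We now join links into a chain. Fix $\theta\in(0,1]$ and positive numbers $\nu_0,\dots,\nu_N$ with $\nu_{i+1}\le\theta\nu_i$. Let $j\le N$, and let links $(D_i,\varphi_i,G_i)$, $0\le i<j$, be given.

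Call $q=(q_0,\dots,q_j)$ *admissible* if $q_0=1$ and $(q_i,q_{i+1})\in D_i$ for $i<j$. These vectors form a compact set containing $\mathbf 1=(1,\dots,1)$. With $q_{j+1}=0$, put $p_i(q)=\nu_i(q_i-\theta q_{i+1})$ for $0\le i\le j$. On the cone

$$K_j=\{x\in\mathbb R^{j+1}:x_0\ge\dots\ge x_j\ge0\},$$

define

$$f_j(x)=\max_{q\text{ admissible}}\Big\{-\langle p(q),x\rangle-\tfrac12\|p(q)\|^2-\theta\sum_{i<j}\nu_i^2\varphi_i(q_i,q_{i+1})-\theta\nu_j^2\Pi(q_j)\Big\}.\tag{4.4}$$

An admissible $q$ is *stationary for $x$* if there are $\xi^i\in G_i(q_i,q_{i+1})$, $i<j$, and $\xi_1^j\in\partial\Pi(q_j)$ such that, with $p=p(q)$,

$$\theta\big(\nu_i^2\xi_2^i+\nu_{i+1}^2\xi_1^{i+1}\big)=\theta\nu_i(x_i+p_i)-\nu_{i+1}(x_{i+1}+p_{i+1}),\quad0\le i<j.\tag{4.5}$$

**Lemma 4.2** *For $x\in K_j$ there is exactly one stationary $q$, and it is the maximizer in (4.4). Moreover, $f_j\in\mathcal F_1(K_j)$ and $\nabla f_j(x)=-p(q)$.*

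*Proof* Step I. Every maximizer $q$ is stationary. Put $v^i=(q_i,q_{i+1})$. If $v^i=z(s)$ lies on the arc of link $i$, then $D_i$ contains the polygon

$$\{v\in\Sigma_i:\langle n(s),v-v^i\rangle\le0\}.$$

Otherwise $D_i$ coincides with $\Sigma_i$ near $v^i$. So $q$ locally maximizes a finite concave function over a polyhedron. The optimality conditions give (4.5), with $\xi_1^j\in\partial\Pi(q_j)$ and with $\xi^i$ in $\partial\varphi_i(v^i)+N_{\Sigma_i}(v^i)$, enlarged by $[0,\infty)\,n(s)$ when $v^i$ is on the arc.

We prove by downward induction that $\xi^i\in G_i(v^i)$ for $i<j$, and that $q_i\le\rho$ implies $\xi_1^i\le0$. The latter holds for $i=j$ because $\rho<\frac12$.

Let $i<j$. If $v^i$ is not on the arc, then $\xi^i\in G_i(v^i)$ by definition. If it is, then $q_{i+1}\le\rho$, so $\xi_1^{i+1}\le0$. Since $x\in K_j$, we have $\theta\nu_ix_i\ge\nu_{i+1}x_{i+1}$. Thus (4.5) gives

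$$\theta\nu_i^2\xi_2^i\ge\theta\nu_ip_i-\nu_{i+1}p_{i+1}\ge\theta\nu_i^2(q_i-2q_{i+1}),$$

and $\xi^i\in G_i(v^i)$ by Lemma 4.1(b). Lemma 4.1(c) completes the induction.

Step II. Let $q,\tilde q$ be stationary for $x,\tilde x$. Subtract their equations (4.5), multiply by $q_{i+1}-\tilde q_{i+1}$, and sum over $i$. Since $q_0=\tilde q_0$, the left side is nonnegative by monotonicity of the $G_i$ and of $\partial\Pi$. Hence

$$\|p(q)-p(\tilde q)\|^2\le-\langle p(q)-p(\tilde q),x-\tilde x\rangle.$$

As $p$ is injective, the stationary vector is unique, and $x\mapsto-p(q)$ is $1$-Lipschitzian. By (4.4), $-p(q)$ is a subgradient of $f_j$ at $x$. □

A *branch* is a sequence $\alpha_0,\dots,\alpha_N\in\mathbb T$ in which $\alpha_0$ has one letter and each word extends its predecessor by one letter.

**Proposition 4.1** *Fix $\theta,\nu_0,\dots,\nu_N$ as above, a number $0<\eta\le\eta_0\nu_N$, and an $N$-step method on $K$. There are $N$ links and a branch such that, for*

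$$f(x)=f_N(x_{\alpha_0},\dots,x_{\alpha_N})\in\mathcal F_1(K),$$

*the output of the method satisfies $\hat x_{\alpha_N}\le\eta$.*

*Proof* Suppose that queries $0,\dots,j-1$ have been answered, and that the words and links with these indices have been chosen. Let $y\in K$ be query $j$. Since $y\in\ell^2$, we can choose the next word $\alpha_j$ with $y_{\alpha_j}\le\eta$.

Let $q$ be the stationary vector of $f_j$ at $(y_{\alpha_0},\dots,y_{\alpha_j})$, with last multiplier $\pi=\xi_1^j\in\partial\Pi(q_j)$. Choose link $j$ to have parameter $t=q_j$.

We claim that, however the construction continues, $(q,0,\dots,0)$ is stationary for $f_N$ at $x=(y_{\alpha_0},\dots,y_{\alpha_N})$. Put $r_N=0$, and define $r_{N-1},\dots,r_j$ by

$$\theta\nu_i^2r_i=\theta\nu_{i+1}^2r_{i+1}+\theta\nu_ix_i-\nu_{i+1}x_{i+1}.$$

Induction gives $0\le r_i\le x_i/\nu_i$, so $r_j\le\eta_0$. Keep $\xi^i$ for $i<j$, and set

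$$\xi^j=(\pi,t+r_j),\qquad\xi^i=(-r_i,r_i)\quad(j<i<N),\qquad\xi_1^N=0.$$

These multipliers are permitted by Lemma 4.1(d), (e), and they satisfy (4.5). This proves the claim.

Since $\varphi_i(0)=\Pi(0)=0$, Lemma 4.2 shows that $f(y)$ and $\nabla f(y)$ depend only on the choices already made. We return these values to the method. After $N$ queries it outputs $\hat x$, and we choose $\alpha_N$ with $\hat x_{\alpha_N}\le\eta$. □

**Theorem 4.1** *Let $L,R>0$ and $C=\{x\in K:\|x\|\le R\}$. There is an absolute constant $N_0$ such that, for $N\ge N_0$ and every (deterministic) $N$-step method on $C$, some $f\in\mathcal F_L(C)$ satisfies*

$$f(\hat x)-\min_Cf\ge\frac{1.17\,LR^2}{N^2}.$$

*Proof* By scaling, assume that $L=1$ and $R^2=N+1$. Take $\theta=1$, $w'=0.8547$ and $\nu_i=1/(w'(i+J))$. Then $\nu_i-\nu_{i+1}=w'\nu_i\nu_{i+1}$. Since $w'>w$, we can fix $J$, independently of $N$, so that

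$$(\nu_i-\nu_{i+1})(1-\nu_i-\nu_{i+1})\ge w\nu_i^2,\quad\forall i\ge0.\tag{4.6}$$

Let $f$ be given by Proposition 4.1, and put $S_j=w\sum_{i<j}\nu_i^2$. Taking $q=\mathbf 1$ in (4.4) gives

$$f(\hat x)\ge-S_N-\big(\eta_0+\tfrac12+\Pi(1)\big)\nu_N^2\ge-S_N-\nu_N^2.$$

Let $\bar x\in C$ equal $1$ on the branch and $0$ elsewhere. For admissible $q$, the numbers $q_j-q_{j+1}$, $0\le j\le N$, are nonnegative and sum to $1$. By Lemma 4.1(d), the expression maximized in (4.4) at $\bar x$ is at most

$$\sum_{j=0}^N(q_j-q_{j+1})(-\nu_j-S_j+\nu_j^2).$$

By (4.6), the second factor is nondecreasing in $j$. Hence $f(\bar x)\le-\nu_N-S_N+\nu_N^2$. The minimum over $C$ exists by weak compactness, and

$$\frac{f(\hat x)-\min_Cf}{R^2}\ge\frac{\nu_N-2\nu_N^2}{N+1}=\frac{1+o(1)}{w'N^2}.$$

Since $1/w'>1.17$, the theorem follows. □

**Remark 4.1** For each $N$, the same proof works in finite dimension. It suffices to use words of length at most $N+1$ over an alphabet with at least $R^2/\eta^2$ letters.

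## 5 Applications

The first application separates the two minimax risks of Definition 2.2.

**Theorem 5.1** *We have*

$$\lim_{N\to\infty}N^2\mathcal R_N^{\rm ext}=1,\qquad1.17\le\liminf_{N\to\infty}N^2\mathcal R_N\le\limsup_{N\to\infty}N^2\mathcal R_N\le1.32.$$

*Proof* The equality follows from Theorems 2.1 and 3.1(b). The inequalities follow from Theorem 4.1 with $x_0=0$ and Theorem 3.1(a). □

The second application concerns the speed of norm convergence when the gradient is strongly monotone.

**Theorem 5.2** *Let $Q\ge4$, $N\ge1$ and $\varepsilon=0.925Q^{-1/2}+2Q^{-1}$. For every (deterministic) $N$-step method on $K$, there is an $(L/Q)$-strongly convex $F\in\mathcal F_L(K)$ whose minimizer $x^*\ne0$ satisfies*

$$\|\hat x-x^*\|\ge\tfrac12\sqrt\varepsilon\,(1-\varepsilon)^N\|x^*\|.$$

*Proof* Put $\mu=1/(Q-1)$, and assume by scaling that $L=1+\mu$. Take

$$\theta=1-\varepsilon\in(0,1),\qquad\nu_i=\theta^i\quad(i<N),\qquad\nu_N=\varepsilon\theta^N.$$

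A method for $F=f+\frac\mu2\|\cdot\|^2$ can be run with the oracle of $f$. Apply Proposition 4.1 to it, with $\eta\le\min\{\eta_0\nu_N,\nu_N/(2\mu)\}$.

We have $p_i(\mathbf 1)=\varepsilon\theta^i$ for $0\le i\le N$. Let $x^*\in K$ equal $p(\mathbf 1)/\mu$ on the branch and $0$ elsewhere. We check that $\mathbf 1$ is stationary at this point. Take $\xi_1^i=-1$ for $i<N$ and $\xi_1^N=\sigma$. Since $1+1/\mu=Q$, equations (4.5) become

$$\xi_2^i=Q\varepsilon^2+\theta^2\quad(i<N-1),\qquad\xi_2^{N-1}=Q\varepsilon(1-\varepsilon\theta)-\sigma\varepsilon^2\theta^2.$$

We have $Q\varepsilon^2-2\varepsilon\ge0.925^2>w$, $Q\varepsilon\ge3$ and $\varepsilon\theta\le\frac14$. So all these numbers exceed $w+1$, and $\xi^i\in G_i(e)$ by Lemma 4.1(d).

Lemma 4.2 now gives $\nabla F(x^*)=0$. Finally,

$$\|x^*\|^2\le\frac{\varepsilon^2}{\mu^2(1-\theta^2)}\le\frac\varepsilon{\mu^2},\qquad\|\hat x-x^*\|\ge x^*_{\alpha_N}-\eta\ge\frac{\varepsilon\theta^N}{2\mu}.$$

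These two estimates prove the theorem. □

**Remark 5.1** Without constraints, the method of [10] started at $0$ has error at most $c_Q(1-Q^{-1/2})^N\|x^*\|$, where $c_Q$ depends only on $Q$. For $Q\ge712$ we have $\varepsilon<Q^{-1/2}$. For these $Q$, no deterministic method on $K$ attains the unconstrained linear rate, whatever constant factor is allowed.

**Remark 5.2** Theorems 5.1 and 5.2 settle the comparison asked for in [12] for deterministic methods. They do not give the tight constant also requested there. Our lower bounds do not cover randomized methods.
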